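\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diam}{diam}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}[lem]{Corollary}
\newtheorem{prop}[lem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[lem]{Definition}

\title{The Monge cost near Ma\~n\'e's critical value\\ for Anosov flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{small}
\noindent Abstract:\\
Let $L$ be a non-negative Tonelli Lagrangian which vanishes on a volume preserving Anosov vector field. We find the rate at which the Monge cost for the Ma\~n\'e potential of $L+k$ vanishes as $k$ decreases to the critical value $0$. In dimension three, the cost of moving one H\"older density onto another is
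$\big(\frac{\pi^{3/2}}{8}\sigma+o(1)\big)\,k\sqrt{\log(1/k)/h}$,
where $h$ is the entropy of the volume and $\sigma^2$ is the asymptotic variance of the difference of the densities. The constant comes from an optimal search problem for Brownian motion, which we solve.\\

\noindent R\'esum\'e:\\
Pour un lagrangien de Tonelli positif ou nul qui s'annule sur un champ d'Anosov conservatif, on d\'etermine la vitesse \`a laquelle le co\^ut de Monge tend vers z\'ero pr\`es de la valeur critique de Ma\~n\'e. En dimension trois, on obtient un \'equivalent explicite, dont la constante provient d'un probl\`eme de recherche optimale pour le mouvement brownien.
\end{small}

\bigskip

A Tonelli Lagrangian $L$ on a compact manifold carries a family of transportation problems, whose costs are the Ma\~n\'e potentials of the Lagrangians $L+k$. Bernard and Buffoni proved in \cite{BB} that optimal maps exist for every $k$ above the critical value of Ma\~n\'e \cite{Mane}, provided the initial measure is absolutely continuous. Figalli \cite{Fig} removed the compactness assumption. These theorems concern one value of $k$ at a time. The minimal cost appears as a function of $k$, through its Legendre transform, in the work of Wolansky \cite{Wol}. We ask here how this function behaves at the end of the supercritical range. What is the cost of Monge's transport, and how long does it take, when $k$ is barely supercritical?

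The question is most interesting when the critical potential vanishes identically, so that the limiting problem gives no information. The model is Ma\~n\'e's Lagrangian $\frac12|v-X(x)|^2$, where $X$ is an incompressible current. Steering is charged, drifting is not, and $k$ is the price of time. If the current is chaotic, a very small correction is enough to reach any target in logarithmic time, as is well known in control theory \cite{SOGY}. For an Anosov flow, the cost of joining two typical points is accordingly of order $k\log(1/k)$.

Densities can be moved more cheaply, because sources may be paired with targets that lie a short way downstream. Transport with no steering at all is called shift-coupling by probabilists, see \cite{Tho}. For sequences of coin tosses, the best possible waiting times have a tail of order $T^{-1/2}$, see Liggett \cite{Lig} and Holroyd and Peres \cite{HP}. Brownian versions were studied by Last, M\"orters and Thorisson \cite{LMT} and by M\"orters and Redl \cite{MR}. These are the closest results we know. Cutting such a tail at the time $\log(1/k)$ suggests a cost of order $k\sqrt{\log(1/k)}$. However, the lower bounds of that theory use the fact that mass stays on its orbit, and here it does not.

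We shall prove that this order is correct for every volume preserving Anosov flow, outside of an explicit degenerate case. We also obtain an exact equivalent in dimension three, and for geodesic flows of hyperbolic manifolds of any dimension. To our knowledge, neither the order nor the equivalent was known for any Anosov flow.

The proof studies the Kantorovich potentials. Once rescaled, they converge weakly to functions of a Brownian path which can see only a bounded interval of time. We show that such a function encodes a strategy for finding a high point of the path by exploring it to the left and to the right. This is a two-armed bandit problem. Its solution is to follow the leader, a rule familiar from the discounted problems of Karatzas \cite{Kar} and Mandelbaum \cite{Man}; see also \cite{DTW} for a related hitting problem. We need the value for a finite horizon, and compute it directly.

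\section{Introduction}
We give the result first in dimension three, where it is simplest, and then in general.

\subsection{The Monge cost in dimension three}
Let $M$ be a closed connected Riemannian manifold. Let $X$ be a smooth vector field whose flow $\phi_t$ is Anosov and preserves a probability measure $m$ with smooth positive density. Let $L\in C^2(TM,\R)$ be a Tonelli Lagrangian: on each fiber it is superlinear, with positive definite Hessian. We assume that
\begin{equation}\label{hyp}
L\geq 0\qquad\text{and}\qquad L(x,X(x))=0\quad\text{for all }x\in M.
\end{equation}
Any Tonelli Lagrangian whose critical Hamilton-Jacobi equation has a smooth solution $u$ takes the form \eqref{hyp} after subtraction of $du$ and of a constant, $X$ being the field of characteristics of $u$.

The Ma\~n\'e potential of $L+k$ is
$$
c_k(x,y)=\inf\int_0^T\big(L(\gamma,\dot\gamma)+k\big)\,dt,
$$
the infimum being over all $T>0$ and all curves $\gamma:[0,T]\to M$ from $x$ to $y$. Long orbit segments show that $c_k\equiv-\infty$ for $k<0$, while $L+k$ is supercritical for $k>0$. So the critical value is $0$.

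We fix two absolutely continuous probability measures $\mu_0$ and $\mu_1$ such that
$$
\mu_1-\mu_0=f\,m,\qquad f\text{ H\"older continuous}.
$$
By Theorem 2 of \cite{BB}, the minimum
$$
K(k)=\min_{F_\sharp\mu_0=\mu_1}\int_M c_k(x,F(x))\,d\mu_0
$$
is attained for each $k>0$. We define $\sigma\geq0$ by
$$
\sigma^2=\lim_{T\to\infty}\frac1T\int_M\Big(\int_0^Tf\circ\phi_t\,dt\Big)^2dm .
$$

\begin{thm}\label{three}
Suppose that $\dim M=3$, and let $h$ be the entropy of $m$ for the flow. As $k$ decreases to $0$,
$$
K(k)=\Big(\frac{\pi^{3/2}}{8}\,\sigma+o(1)\Big)\;k\,\sqrt{\frac{\log(1/k)}{h}} .
$$
\end{thm}

The leading term depends on $L$ only through $X$. It is symmetric in $\mu_0$ and $\mu_1$, although $c_k$ is far from symmetric. Moreover it is a Hilbert seminorm of $\mu_1-\mu_0$, although each $K(k)$ is a Kantorovich-Rubinstein norm.

\subsection{Higher dimensions and travel times}
Let $\lambda_{\min}$ and $\lambda_{\max}$ be the smallest and the largest absolute value of a non-zero Lyapunov exponent of $m$.

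\begin{thm}\label{main}
In any dimension,
$$
\frac{\pi^{3/2}}{8}\frac{\sigma}{\sqrt{\lambda_{\max}}}
\leq\liminf_{k\to0}\frac{K(k)}{k\sqrt{\log(1/k)}}
\leq\limsup_{k\to0}\frac{K(k)}{k\sqrt{\log(1/k)}}
\leq\frac{\pi^{3/2}}{8}\frac{\sigma}{\sqrt{\lambda_{\min}}}.
$$
\end{thm}

In dimension three, volume preservation and Pesin's entropy formula give $\lambda_{\min}=\lambda_{\max}=h$, so Theorem \ref{three} is a special case. The two bounds also agree for the geodesic flow of a closed manifold of curvature $-1$, where $\lambda_{\min}=\lambda_{\max}=1$. When $\lambda_{\min}<\lambda_{\max}$, we do not decide whether the limit exists.

Let $F_k$ be any optimal map for $c_k$. Let $T_k(x)$ be the duration of a minimizing curve from $x$ to $F_k(x)$, chosen measurably, with $T_k(x)=0$ if $F_k(x)=x$. Such curves exist by Lemma 2 of \cite{BB}.

\begin{cor}\label{time}
Theorems \ref{three} and \ref{main} remain true when $K(k)/k$ is replaced by the mean travel time $\int T_k\,d\mu_0$.
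\end{cor}

It is classical \cite{Liv,Rat} that $\sigma=0$ exactly when $f$ integrates to zero on every periodic orbit. This in turn holds exactly when $f=Xg$ for a continuous function $g$ which is $C^1$ along orbits. The logarithm then disappears.

\begin{prop}\label{cobound}
If $f=Xg$, then $K(k)/k\to\max g-\int g\,dm$ as $k\to0$.
\end{prop}

\subsection{Conventions and classical tools}
From now on $k>0$ is small, and we set
$$
\ell=\log(1/k),\qquad D_k=c_k/k,\qquad \kappa=\frac{\pi^2}{8}\sqrt{\frac2\pi}.
$$
Constants denoted by $C$ do not depend on $k$. We write $W^u(x)$, $W^s(x)$ and $W^{cs}(x)$ for the balls of radius $1$ about $x$ in its strong unstable, strong stable and weak stable leaves.

Let $\Omega$ be the space of continuous paths $\omega:\R\to\R$ with $\omega(0)=0$, with the topology of locally uniform convergence. The two-sided Wiener measure $\Pb$ is invariant under the shifts $\theta_t\omega=\omega(t+\cdot)-\omega(t)$. For an interval $I$, we denote by $\F_I$ the completed $\sigma$-algebra generated by the increments of $\omega$ in $I$. To $x\in M$ and $N\geq1$ we associate the path
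$$
b_N^x(t)=\frac1{\sqrt N}\int_0^{Nt}f(\phi_sx)\,ds,
\qquad\text{so that}\qquad b_N^{\phi_{Nt}x}=\theta_tb_N^x .
$$
We regard $b_N$ as a random variable on $(M,m)$. The following facts will be used, as well as their versions for reversed time.

\begin{itemize}
\item[(H1)] \emph{Absolute continuity} \cite{Ano}. The measure $m$ is ergodic. Each point has a neighborhood of the form $R\times R'$, where the sets $R\times\{s\}$ are small pieces of strong unstable leaves and the sets $\{u\}\times R'$ are small pieces of weak stable leaves. On this neighborhood, $m$ is equivalent to a product $\nu\otimes\nu'$ of probability measures.

\item[(H2)] \emph{Shadowing} \cite[Section 1.5]{Pil}. Let $r$ be small, and let $\gamma:\R\to M$ satisfy $d(\gamma(s+t),\phi_t\gamma(s))\leq r$ for all $s$ and all $|t|\leq1$. There are a point $z$ and an increasing homeomorphism $\vartheta$ of $\R$ such that $|\vartheta(t)-t|\leq Cr|t|$ and $d(\gamma(t),\phi_{\vartheta(t)}z)\leq Cr$ for all $t$.

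\item[(H3)] \emph{Uniform transitivity}. There is a $T_0$ such that, for all $x$ and $y$, some orbit goes from $W^u(x)$ to $W^s(y)$ in a time belonging to $[0,T_0]$. This is a standard consequence of transitivity and shadowing.

\item[(H4)] \emph{Invariance principle and moments} \cite{DP,MT}. As $N\to\infty$, the path $b_N$ converges in law to $\sigma\omega$. In addition, $\|\int_0^Tf\circ\phi_t\,dt\|_{L^4(m)}\leq C\sqrt T$. By Kolmogorov's criterion, the $\frac15$-H\"older seminorm of $b_N$ on $[0,2]$ is therefore bounded in $L^4(m)$, uniformly in $N$.
\end{itemize}

Section \ref{pot} collects estimates on Kantorovich potentials. Sections \ref{search} and \ref{wiener} involve no dynamics: the first solves the search problem, and the second identifies it with a dual Kantorovich problem on $\Omega$. In section \ref{hopf} we measure how far along an orbit a potential can see. These pieces are assembled in section \ref{limit}.

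\section{Kantorovich potentials and orbit segments}\label{pot}

\begin{defn}
A function $w:M\to\R$ is \emph{$k$-admissible} if $w(y)-w(x)\leq D_k(x,y)$ for all $x$ and $y$.
\end{defn}

Such a function is Lipschitz, and satisfies $w\circ\phi_t\leq w+t$ for $t\geq0$. Kantorovich duality, in the form of \cite[Section 2 and Proposition 4]{BB}, reads
\begin{equation}\label{dual}
\frac{K(k)}k=\max\Big\{\int wf\,dm\;:\;w\text{ is $k$-admissible}\Big\}.
\end{equation}
By \eqref{hyp} and convexity, $L(x,v)$ is comparable to $|v-X(x)|^2$ where $|v-X(x)|\leq1$, and is at least $|v-X(x)|/C$ elsewhere. In particular, for all small $r\geq0$,
\begin{equation}\label{young}
r\,|v-X(x)|\leq L(x,v)+Cr^2\qquad\text{on }TM.
\end{equation}

\begin{lem}\label{jump}
We have $D_k\leq C\ell$. Every $k$-admissible function $w$ satisfies
$$
\int_M\osc_{B(x,\sqrt k)}w\;dm(x)\leq C .
$$
\end{lem}

\begin{proof}
Suppose that $d(x,y)\leq\sqrt k$, and let $\eta:[0,1]\to M$ be a shortest geodesic from $x$ to $y$. The velocities of the curves $\phi_t(\eta(t))$ and $\phi_{t-1}(\eta(t))$ differ from $X$ by at most $C\sqrt k$. Hence
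\begin{equation}\label{short}
D_k(x,\phi_1y)\leq C,\qquad D_k(\phi_{-1}x,y)\leq C .
\end{equation}
It follows that $w(\phi_1x)-C\leq w\leq w(\phi_{-1}x)+C$ on $B(x,\sqrt k)$. Since $w\circ\phi_1$ and $w\circ\phi_{-1}$ have the same integral, this gives the second assertion.

Now let $x$ and $y$ be arbitrary. Apply (H3) to $\phi_tx$ and $\phi_{-t}y$, where $t$ is a large constant times $\ell$. By exponential contraction, we obtain a point $z$ and a time $T\in[2,C\ell]$ with $d(x,z)\leq\sqrt k$ and $d(\phi_Tz,y)\leq\sqrt k$. By \eqref{short},
$$
D_k(x,y)\leq D_k(x,\phi_1z)+(T-2)+D_k(\phi_{T-1}z,y)\leq C\ell .\qedhere
$$
\end{proof}

\begin{lem}\label{shadow}
For all $x$ and $y$, there are $z\in M$ and $T\geq0$ such that
$$
T\leq D_k(x,y)+1,\qquad d(x,z)+d(y,\phi_Tz)\leq C\ell\sqrt k .
$$
\end{lem}

\begin{proof}
We may assume $x\neq y$. Let $\gamma:[0,T_1]\to M$ realize $c_k(x,y)$. Then $T_1\leq D_k(x,y)\leq C\ell$, and \eqref{young} with $r=\sqrt k$ gives
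$$
\int_0^{T_1}|\dot\gamma-X(\gamma)|\,dt\leq C\sqrt k\,D_k(x,y)\leq C\ell\sqrt k .
$$
Extend $\gamma$ to $\R$ by two half orbits. By Gronwall's lemma, (H2) applies with $r=C\ell\sqrt k$. We take $T=\vartheta(T_1)\leq T_1+C\ell^2\sqrt k$.
\end{proof}

The last lemma of this section replaces $f$ by an average along orbits. Its proof uses the one-sided bound $Xw\leq1$ in an essential way.

\begin{lem}\label{average}
Fix $\lambda>0$ and set $N=\ell/(2\lambda)$. For each $k$-admissible $w$ and each $\eps\in(0,1]$,
$$
\Big|\frac1{\sqrt N}\int wf\,dm-\frac1\eps\int\frac wN\,b_N(\eps)\,dm\Big|\leq C\eps^{1/5},
$$
where $C$ is independent of $k$, $w$ and $\eps$.
\end{lem}

\begin{proof}
Set $\rho=1-Xw\geq0$ and $\varphi(t)=\int w\,(f\circ\phi_t)\,dm$. Since $m$ is invariant and $\int f\,dm=0$, we have $\varphi'(t)=\int\rho\,(f\circ\phi_t)\,dm$. For $s\in[0,1]$, using invariance once more,
$$
\frac{\varphi(Ns)-\varphi(0)}{\sqrt N}=\int\rho\,b_N(s)\,dm
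=\int_M\int_0^1(\rho\circ\phi_{Nr})\,\big(b_N(r+s)-b_N(r)\big)\,dr\,dm .
$$
By Lemma \ref{jump},
$$
\int_0^1\rho\circ\phi_{Nr}\,dr=1-\frac{w\circ\phi_N-w}{N}\leq C .
$$
As $\rho\geq0$, the H\"older bound in (H4) gives $|\varphi(Ns)-\varphi(0)|\leq Cs^{1/5}\sqrt N$. It remains to average over $s\in[0,\eps]$, noting that $\int_0^\eps\varphi(Ns)\,ds=N^{-1/2}\int w\,b_N(\eps)\,dm$.
\end{proof}

\section{Searching for a Brownian maximum}\label{search}

\begin{defn}
A \emph{search} with $n$ steps of length $\eps$ is a sequence of random intervals $I_0\subset\dots\subset I_n$ with the following properties. The interval $I_0$ is a deterministic point. The interval $I_{j+1}$ is obtained by moving one end of $I_j$ outwards by $\eps$. The choice of this end is a Borel function of $I_j$ and of the increments of $\omega$ in $I_j$.

The search \emph{follows the leader} if it always moves the end at which $\omega$ is larger, and the right end in case of a tie.
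\end{defn}

For each deterministic interval $I$, the event $\{I_j=I\}$ belongs to $\F_I$. So the piece of path discovered at each step, read outwards, is a Brownian motion independent of what was discovered before. A search of total length $1$ that always moves to the right finds a maximum of mean $\sqrt{2/\pi}$. The best one gains a factor $\pi^2/8$.

\begin{prop}\label{bandit}
Every search of total length $n\eps=T$ satisfies $\E\max_{I_n}\omega\leq\kappa\sqrt T$. For the search which starts at $0$ and follows the leader with $n$ steps of length $1/n$, we have $\E\max_{I_n}\omega\to\kappa$ as $n\to\infty$.
\end{prop}

We prove this with an explicit value function. For $t>0$, let
$$
\Psi(z)=\Psi(t,z)=\frac2{\sqrt{2\pi t}}\int_z^\infty e^{-s^2/2t}\,ds ,
$$
and let primes denote derivatives in $z$. For $0\leq x\leq y$ and $y>0$, set
$$
V(t,x,y)=\Psi(x)+\sum_{j\geq1}\frac{\Psi(2jy-x)-\Psi(2jy+x)}{4j^2-1},
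$$
and extend $V$ symmetrically in $(x,y)$. Clearly $0\leq V\leq3/2$ and $V(t,0,y)=1$. As $t\to0$, the function $V$ tends to $0$ locally uniformly in $x,y>0$.

\begin{lem}\label{value}
The function $V$ is $C^2$ on $(0,\infty)^3$. For $x\leq y$ it satisfies
$$
\partial_tV=\tfrac12\partial_x^2V,\qquad \Theta:=\partial_x^2V-\partial_y^2V\geq0 .
$$
For each $a>0$ there is a constant $C_a$ such that $\Theta\leq C_a(y-x)$ when $a\leq x\leq y$ and $t\leq1$. Finally,
$\int_0^\infty V(T,a,a)\,da=\kappa\sqrt T$.
\end{lem}

\begin{proof}
The series can be differentiated term by term, and each term solves the heat equation in $(t,x)$. We have
$$
\partial_xV-\partial_yV=\Psi'(x)+\sum_{j\geq1}\Big(\frac{\Psi'(2jy+x)}{2j+1}-\frac{\Psi'(2jy-x)}{2j-1}\Big),
$$
which telescopes to $0$ when $x=y$. The normal derivative thus vanishes on the diagonal, so the symmetric extension is $C^2$. Since $\Psi''$ is odd,
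$$
\Theta=\sum_{j\in\Z}\Psi''(x+2jy)=\frac{2}{\sqrt{2\pi t^3}}\sum_{j\in\Z}(x+2jy)\,e^{-(x+2jy)^2/2t}.
$$
For $0<x<y$, this is twice the probability density for a Brownian motion started at $x$ to leave $(0,y)$ at time $t$ and through $0$, see \cite[Section 2.8.C]{KS}. Hence $\Theta\geq0$. The series vanishes when $x=y$. When $a\leq x\leq y$, we have $|x+2jy|\geq\max(1,2|j|-1)\,a$, so that $\partial_x\Theta$ is bounded uniformly for $t\leq1$. This gives the constant $C_a$.

To finish, $\int_0^\infty\Psi(T,ia)\,da=i^{-1}\sqrt{2T/\pi}$ for $i\geq1$, and
$$
1+\sum_{j\geq1}\frac1{4j^2-1}\Big(\frac1{2j-1}-\frac1{2j+1}\Big)
=1+\frac12\sum_{j\geq1}\Big(\frac1{2j-1}-\frac1{2j+1}\Big)^2=\frac{\pi^2}8 ,
$$
because $\sum(2j-1)^{-2}=\pi^2/8$ and $\sum(4j^2-1)^{-1}=1/2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{bandit}]
Since $\omega$ is centered with stationary increments, we may assume $I_0=\{0\}$. Let the chosen end move at unit speed during each step. This gives intervals $[p_t,q_t]$ for $0\leq t\leq T$. Fix $a>0$ and set
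$$
x_t=a-\omega(p_t),\qquad y_t=a-\omega(q_t).
$$
During each step, one of these coordinates is a Brownian motion and the other is at rest. Let $S$ be the first time at which one of them vanishes, with $S=\infty$ if there is none. For $t<T$, let $Z_t$ be the process $V(T-t,x_t,y_t)$ stopped at $S$.

By It\^o's formula and Lemma \ref{value}, $Z+A$ is a local martingale, where $A$ is non-decreasing and $A_0=0$. The process $A$ grows only before $S$ and while the moving coordinate is the larger one. Its rate of growth is then $\frac12\Theta(T-t,x_t\wedge y_t,x_t\vee y_t)$. The process $Z$ is bounded. Since $\Pb(S=T)=0$, it tends almost surely to $\one_{S\leq T}$ as $t\to T$. Therefore
\begin{equation}\label{ito}
\Pb\big(\max_{I_n}\omega\geq a\big)=V(T,a,a)-\E A_T .
\end{equation}
Integration in $a$ proves the first assertion.

Suppose now that the search follows the leader. The resting coordinate is then the larger one at the beginning of each step, so by induction it is at least $a$. When $A$ grows, both coordinates are thus at least $a$, and they differ by at most the oscillation of the moving one during the current step. By Lemma \ref{value}, $\E A_1\leq C\,C_a/\sqrt n$. The second assertion follows from \eqref{ito} and Fatou's lemma.
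\end{proof}

\section{Potentials on Wiener space}\label{wiener}
We now solve the problem which will turn out to be the limit of \eqref{dual}.

\begin{defn}
A \emph{Brownian potential} is a bounded $\F_{[-1,1]}$-measurable function $G$ on $\Omega$ such that, for each $t\geq0$, we have $G\circ\theta_t\leq G+t$ almost surely. We set
$$
J_\eps(G)=\frac1\eps\,\E[G\,\omega(\eps)] .
$$
\end{defn}

\begin{prop}\label{upper}
If $G$ is a Brownian potential and $\eps=1/n$, then $J_\eps(G)\leq\kappa\sqrt{1+\eps}$.
\end{prop}

The main point is the following lemma, which says that a locally determined random time can be found by a search.

\begin{lem}\label{find}
Let $\eps=1/n$, and let $\tau$ be a bounded random variable with values in $\eps\Z$. Assume that $\{\tau\leq t\}\in\F_{[t-1,t+1]}$ for each $t\in\eps\Z$. Then there is a search with $n+1$ steps of length $\eps$ such that $\tau\in I_{n+1}$ almost surely.
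\end{lem}

\begin{proof}
Let $p\leq q$ be points of $\eps\Z$ with $q-p\leq2$. The events
$$
\{\tau\leq q-1\}\in\F_{(-\infty,q]}\qquad\text{and}\qquad\{\tau>p+1\}\in\F_{[p,\infty)}
$$
are disjoint, and they are conditionally independent given $\F_{[p,q]}$. Hence, almost surely,
\begin{equation}\label{alt}
\Pb\big(\tau\leq q-1\mid\F_{[p,q]}\big)\cdot\Pb\big(\tau>p+1\mid\F_{[p,q]}\big)=0 .
\end{equation}
We construct the search so that, almost surely on the event $\{I_j=[p,q]\}$,
\begin{equation}\label{inv}
q-1\leq\tau\leq p+1+\eps .
\end{equation}
We start from $p=q=1+\operatorname{ess\,inf}\tau$. The first factor of \eqref{alt} is then a positive constant, so the second is zero and \eqref{inv} holds.

Suppose that $I_j=[p,q]$, an event which belongs to $\F_{[p,q]}$. If the first factor of \eqref{alt} vanishes, then $\tau\geq q+\eps-1$ almost surely, and we replace $q$ by $q+\eps$. If it does not, then $\tau\leq p+1$ almost surely, and we replace $p$ by $p-\eps$. Both moves preserve \eqref{inv}. After $n+1$ steps we have $q-p=1+\eps$, and \eqref{inv} becomes $p+\eps\leq\tau\leq q$.
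\end{proof}

\begin{proof}[Proof of Proposition \ref{upper}]
Almost surely, $t\mapsto t-G\circ\theta_t$ is non-decreasing on $\eps\Z$. For $z\in[0,\eps]$, let $\tau_z$ be the first $t\in\eps\Z$ at which this function exceeds $z$. It is bounded, and
$$
\{\tau_z\leq t\}=\{t-G\circ\theta_t>z\}\in\F_{[t-1,t+1]} .
$$
Lemma \ref{find} and Proposition \ref{bandit} give $\E\,\omega(\tau_z)\leq\kappa\sqrt{1+\eps}$. On the other hand,
$$
\omega(\tau_z)=\sum_{t\in\eps\Z}(\one_{t<\tau_z}-\one_{t<0})\big(\omega(t+\eps)-\omega(t)\big),
$$
where only a fixed finite set of indices contributes. By invariance of $\Pb$, we get $\E\,\omega(\tau_z)=\sum_t\E[\one_{G\geq t-z}\,\omega(\eps)]$. Consequently
$$
\int_0^\eps\E\,\omega(\tau_z)\,dz=\int_\R\E[\one_{G\geq s}\,\omega(\eps)]\,ds=\E[G\,\omega(\eps)],
$$
and the proposition follows.
\end{proof}

Conversely, a search produces a potential. We need one that can be evaluated on every path, since the paths $b_N^x$ are not Brownian.

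\begin{prop}\label{lower}
For each $\delta>0$, there is a bounded function $G:\Omega\to\R$ such that:
\begin{enumerate}
\item $|G(\omega)-G(\tilde\omega)|\leq C_G\sup_{[-1,1]}|\omega-\tilde\omega|$ for all $\omega$ and $\tilde\omega$;
\item $G(\theta_t\omega)\leq G(\omega)+t$ for all $\omega$ and all $t\geq0$;
\item $\lim_{\eps\to0}J_\eps(G)>\kappa-\delta$.
\end{enumerate}
\end{prop}

\begin{proof}
Follow the leader from $0$ with $n$ steps of length $1/n$. Let $\tau(\omega)\in[-1,1]$ be the leftmost point at which $\omega$ attains its maximum on $I_n\cap\frac1n\Z$. This is defined for every $\omega$. By Proposition \ref{bandit}, and because the modulus of continuity of $\omega$ on $[-1,1]$ tends to zero in $L^1$, we can fix $n$ so that $\E\,\omega(\tau)>\kappa-\delta$.

For $|s|\leq1$, we claim that whether $\tau>s$ is determined by the increments of $\omega$ between points of $\frac1n\Z\cap[s-1,s+1]$. Indeed, run the search as long as it stays in $[s-1,s+1]$. If it terminates, then $\tau$ is known. If the next step would leave this interval on the left, then $I_n$, which has length $1$, lies to the left of $s$, and $\tau<s$. If the next step would leave it on the right, then $\tau>s$.

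It follows that the function
$$
G_0(\omega)=\int_{-1}^1\one_{\tau(\theta_{-s}\omega)>s}\,ds
$$
depends only on the restriction of $\omega$ to $[-1,1]$. For $t\geq0$,
$$
G_0(\theta_t\omega)=\int_{-1-t}^{1-t}\one_{\tau(\theta_{-s}\omega)>s+t}\,ds\leq t+G_0(\omega).
$$
We set $G(\omega)=\int G_0(\omega+\eta\omega')\,d\Pb(\omega')$, with $\eta>0$ small. Property 2 is inherited from $G_0$, because $\theta_t$ is linear and preserves $\Pb$. For each $s$, the integrand defining $G_0$ is a bounded function of at most $2n$ increments over consecutive subintervals of $[-1,1]$ of length $1/n$. Averaging in $\omega'$ convolves this function with a non-degenerate Gaussian. The result is Lipschitz, with a constant depending only on $n$ and $\eta$. This gives property 1.

Finally, let $\tau'=\tau(\omega+\eta\omega')$, where $\omega$ and $\omega'$ are independent Brownian paths. Shifting both by $s$ in the integrand, we find
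$$
J_\eps(G)=\frac1\eps\,\E\int_{-1}^{\tau'}\big(\omega(s+\eps)-\omega(s)\big)\,ds
=\frac1\eps\,\E\int_{\tau'}^{\tau'+\eps}\omega(s)\,ds ,
$$
which tends to $\E\,\omega(\tau')$ as $\eps\to0$. Almost surely the values of $\omega$ on $\frac1n\Z$ are distinct, and then $\tau'=\tau(\omega)$ for all small $\eta$. By dominated convergence, property 3 holds if $\eta$ is small enough.
\end{proof}

\section{Lyapunov exponents and Hopf's argument}\label{hopf}
By Lemma \ref{jump}, an admissible function does not distinguish points at distance $\sqrt k$. The two lemmas below convert this scale of length into a scale of time. The first is standard, and we include a proof for convenience.

\begin{lem}\label{lyap}
If $\lambda>\lambda_{\max}$, there is a measurable function $Q$, finite almost everywhere, such that
$$
d(\phi_tx,\phi_tz)\leq Q(x)\,e^{\lambda|t|}\,d(x,z)\qquad\text{for all }z\in M,\ t\in\R .
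$$
If $0<\lambda<\lambda_{\min}$, then for almost every $x$ the diameters of $\phi_{-t}W^u(x)$ and $\phi_tW^s(x)$ are $o(e^{-\lambda t})$ as $t\to+\infty$.
\end{lem}

\begin{proof}
Let $\lambda>\lambda_{\max}$. The map $\phi_T$ is ergodic for all but countably many $T$. By the subadditive ergodic theorem, we can choose such a $T>0$, and then $r>0$, so that the function $g(x)=\log\sup_{B(x,r)}\|d\phi_T\|$ satisfies $\int g\,dm<\lambda T$. By Birkhoff's theorem,
$$
Q_0(x)=\sup_{n\geq0}\exp\Big(\sum_{j<n}g(\phi_{jT}x)-n\lambda T\Big)
$$
is finite almost everywhere. By induction, $d(\phi_{nT}x,\phi_{nT}z)\leq Q_0(x)e^{n\lambda T}d(x,z)$ as long as the right hand side is less than $r$. Afterwards, the inequality holds trivially with an extra factor $\diam(M)/r$. Intermediate times cost another constant factor, and negative times are treated in the same way.

If $\lambda<\lambda_{\min}$, we use instead $g(x)=\log\sup_{B(x,r)}\|d\phi_{-T}|_{E^u}\|$, where $E^u$ is the unstable bundle. We choose $T$ and $r$ so that $\int g\,dm<-\lambda T$. Since $\phi_{-t}W^u(x)\subset B(\phi_{-t}x,r)$ for large $t$, Birkhoff's theorem gives the required bound on the lengths of curves in $\phi_{-t}W^u(x)$. The stable case is symmetric.
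\end{proof}

The second lemma is a variant of Hopf's argument, in the form using weak limits that is found in \cite{Cou}.

\begin{lem}\label{indep}
Let $\xi_j$ and $\zeta_j$ be uniformly bounded sequences of continuous functions on $M$. Assume that $\osc_{W^u(x)}\xi_j\to0$ in measure, that $\osc_{W^{cs}(x)}\zeta_j\to0$ uniformly in $x$, and that $\int\zeta_j\,dm\to0$. Then $\int\xi_j\zeta_j\,dm\to0$.
\end{lem}

\begin{proof}
For small $t$, the difference $\zeta_j\circ\phi_t-\zeta_j$ tends to zero uniformly. So each weak-$*$ limit point of $\zeta_j$ in $L^\infty(m)$ is invariant, hence constant, hence zero. Thus $\zeta_j\to0$ weak-$*$.

By (H1) and a partition of unity, it is enough to prove that $\int\xi_j\zeta_j\,\chi\,d(\nu\otimes\nu')\to0$ on each neighborhood $R\times R'$, for every $\chi\in L^1(\nu\otimes\nu')$. Fix $(u_0,s_0)\in R\times R'$. The assumptions on oscillations allow us to replace $\xi_j(u,s)$ by $\xi_j(u_0,s)$, and $\zeta_j(u,s)$ by $\zeta_j(u,s_0)$. The functions $\zeta_j(\cdot,s_0)$ tend to zero weak-$*$ in $L^\infty(\nu)$. Therefore
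$$
\int_R\zeta_j(u,s_0)\,\chi(u,s)\,d\nu(u)\longrightarrow0
$$
for almost every $s$. We multiply by $\xi_j(u_0,s)$ and conclude by dominated convergence in $s$.
\end{proof}

\section{The limiting cost}\label{limit}
We first prove Theorem \ref{main}. Given $\lambda>0$, we set $N=\ell/(2\lambda)$, so that
$$
\sqrt k=e^{-\lambda N}\qquad\text{and}\qquad\kappa\sqrt N=\frac{\pi^{3/2}}8\sqrt{\frac{\log(1/k)}\lambda}.
$$
If $\sigma=0$, then $b_N(\eps)\to0$ in $L^1$. Lemma \ref{average}, applied to a maximizer of \eqref{dual} normalized by $0\leq w\leq C\ell$, then shows that $K(k)=o(k\sqrt N)$, as required. So we assume $\sigma>0$ and write $\beta_N=b_N/\sigma$. By (H4), $\beta_N$ converges in law to $\omega$, and $\beta_N(\eps)$ is uniformly integrable. The theorem results from the next two propositions.

\begin{prop}
If $\lambda<\lambda_{\min}$, then $\limsup K(k)/(k\sqrt N)\leq\kappa\sigma$.
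\end{prop}

\begin{proof}
Let $w_k$ be a maximizer in \eqref{dual} with $\min w_k=0$. By Lemma \ref{jump}, the functions $Y_k=w_k/N$ are uniformly bounded. We work along a sequence $k\to0$ which realizes the upper limit, and along which $(Y_k,\beta_N)$ converges in law to a pair $(Y,\omega)$. The bounded function $G=\E[Y\mid\omega]$ satisfies
\begin{equation}\label{weak}
\int Y_k\,\Phi(\beta_N)\,dm\longrightarrow\E[G\,\Phi]
\end{equation}
for each bounded continuous $\Phi$ on $\Omega$, and also for $\Phi=\omega(\eps)$. We claim that $G$ is a Brownian potential.

For $\Phi\geq0$ and $t\geq0$, we have
$$
\int Y_k\,\Phi(\theta_{-t}\beta_N)\,dm=\int(Y_k\circ\phi_{Nt})\,\Phi(\beta_N)\,dm\leq\int(Y_k+t)\,\Phi(\beta_N)\,dm .
$$
In the limit, $\E[(G\circ\theta_t)\Phi]\leq\E[(G+t)\Phi]$. Hence $G\circ\theta_t\leq G+t$ almost surely.

Next, let $\Phi$ be a bounded Lipschitz function of finitely many increments $\omega(t)-\omega(1)$ with $t\leq1$. Let $\Xi$ be a function of the same kind with $t\geq1$, such that $\E\,\Xi=0$. We check that Lemma \ref{indep} applies to
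$$
\xi_k=\big(Y_k\,\Phi(\beta_N)\big)\circ\phi_{-N},\qquad\zeta_k=\Xi(\beta_N)\circ\phi_{-N}.
$$
We have $\int\zeta_k\,dm\to0$ by (H4). The value $\zeta_k(x)$ is a Lipschitz function of finitely many values $\beta^x_N(s)$ with $s\geq0$. Since $f$ is H\"older, the integrals $\int_0^Tf\circ\phi_t\,dt$ have bounded oscillation on $W^{cs}(x)$, uniformly in $x$ and $T\geq0$. So the oscillation of $\zeta_k$ on $W^{cs}(x)$ is $O(N^{-1/2})$. For the same reason, the oscillation of $\Phi(\beta_N)\circ\phi_{-N}$ on $W^u(x)$ is $O(N^{-1/2})$. Finally, by Lemma \ref{lyap},
$$
\phi_{-N}W^u(x)\subset B(\phi_{-N}x,\sqrt k)
$$
outside a set of points $x$ whose measure tends to zero. By Lemma \ref{jump}, the oscillation of $Y_k$ on this ball has mean $O(1/N)$. Thus $\osc_{W^u(x)}\xi_k\to0$ in measure.

Lemma \ref{indep} and \eqref{weak} now give $\E[G\,\Phi\,\Xi]=0$. Since increments are independent, the products $\Phi\,\Xi$ span a dense subspace of the orthogonal complement of $L^2(\F_{(-\infty,1]})$. Hence $G$ is $\F_{(-\infty,1]}$-measurable. The same argument with time reversed shows that $G$ is $\F_{[-1,\infty)}$-measurable. By independence of increments again, it is $\F_{[-1,1]}$-measurable, and the claim is proved.

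For $\eps=1/n$, Lemma \ref{average} and Proposition \ref{upper} yield
$$
\limsup\frac{K(k)}{k\sqrt N}\leq\sigma J_\eps(G)+C\eps^{1/5}\leq\sigma\kappa\sqrt{1+\eps}+C\eps^{1/5},
$$
and we let $n\to\infty$.
\end{proof}

\begin{prop}
If $\lambda>\lambda_{\max}$, then $\liminf K(k)/(k\sqrt N)\geq\kappa\sigma$.
\end{prop}

\begin{proof}
Fix $\delta>0$, let $G$ be given by Proposition \ref{lower}, and set $v_k(x)=N\,G(\beta_N^x)$. By property 2,
\begin{equation}\label{along}
v_k(\phi_Tz)\leq v_k(z)+T\qquad\text{for all }z\in M,\ T\geq0 .
\end{equation}
This function need not be admissible, but we shall see that it is nearly so on a large set. Choose $\lambda'\in(\lambda_{\max},\lambda)$, and let $Q$ be the function given by Lemma \ref{lyap} for $\lambda'$. The measure of the set $M_k=\{Q\leq N\}$ tends to $1$. If $x\in M_k$ and $d(x,z)\leq C\ell\sqrt k$, then
$$
d(\phi_tx,\phi_tz)\leq CN^2e^{-(\lambda-\lambda')N}\qquad\text{for }|t|\leq N .
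$$
As $f$ is H\"older, $\sup_{[-1,1]}|\beta^x_N-\beta^z_N|$ tends to zero uniformly over such pairs. By property 1, $v_k(x)-v_k(z)=o(N)$, again uniformly. Together with Lemma \ref{shadow} and \eqref{along}, this gives
$$
v_k(y)-v_k(x)\leq D_k(x,y)+o(N)\qquad\text{uniformly for }x,y\in M_k .
$$

Now define
$$
w_k(y)=\inf_{x\in M_k}\big(v_k(x)+D_k(x,y)\big).
$$
By the triangle inequality, $w_k$ is $k$-admissible. It is $O(N)$ on $M$, and it satisfies $v_k-o(N)\leq w_k\leq v_k$ on $M_k$. Hence $w_k/N-G(\beta_N)$ is bounded and tends to zero in measure, so that
$$
\frac1\eps\int\frac{w_k}N\,b_N(\eps)\,dm\longrightarrow\sigma J_\eps(G).
$$
By \eqref{dual} and Lemma \ref{average}, $\liminf K(k)/(k\sqrt N)\geq\sigma J_\eps(G)-C\eps^{1/5}$. We let $\eps\to0$, and then $\delta\to0$.
\end{proof}

Letting $\lambda$ tend to $\lambda_{\min}$ in the first proposition and to $\lambda_{\max}$ in the second, we obtain Theorem \ref{main}, and with it Theorem \ref{three}. It remains to prove the two complements stated in the introduction.

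\begin{proof}[Proof of Corollary \ref{time}]
Let $a\leq b$ be the two bounds of Theorem \ref{main}, and let $\bar T=\int T_k\,d\mu_0$. Since $L\geq0$, we have $\bar T\leq K(k)/k$, which gives the upper bound. For $A>1$, we may use the same map and the same curves at the level $Ak$. This gives
$$
K(Ak)\leq K(k)+(A-1)\,k\,\bar T .
$$
Hence $\liminf\bar T/\sqrt\ell\geq(Aa-b)/(A-1)$, and we let $A\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{cobound}]
If $w$ is Lipschitz and $Xw\leq1$, then $\rho=1-Xw$ is a probability density, and
\begin{equation}\label{parts}
\int wf\,dm=-\int g\,Xw\,dm=\int g\rho\,dm-\int g\,dm .
\end{equation}
By \eqref{dual}, it follows that $K(k)/k\leq\max g-\int g\,dm$.

Conversely, fix $\delta\in(0,1)$ and a closed ball $O'$ contained in the open set $O=\{g>\max g-\delta\}$. Given $T>0$, choose a smooth function $\psi:M\to[0,T]$ equal to $0$ on $O'$ and to $T$ outside $O$, and set
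$$
w(x)=\min_{t\geq0}\big(t+\psi(\phi_{-t}x)\big).
$$
Since $w\leq T$, the minimum may be restricted to $t\leq T$, so $w$ is Lipschitz. Clearly $Xw\leq1$. If $x\notin O$ and $w(x)<T$, the minimum is attained at some $t>0$. So $\rho=0$ at almost every such point. On the set $\{w=T\}$ we have $\rho=1$ almost everywhere. The backward orbit of a point of this set avoids $O'$ up to time $T$, so its measure tends to zero as $T\to\infty$, by ergodicity. For $T$ large, \eqref{parts} therefore gives
$$
\int wf\,dm\geq\max g-\int g\,dm-2\delta .
$$
Fix such a $T$ and let $u=(1-\delta)kw$. By \eqref{young}, for small $k$, almost every $x$ and every $v\in T_xM$,
$$
du_x(v)\leq(1-\delta)k+L(x,v)+Ck^2\|dw\|_\infty^2\leq L(x,v)+k .
$$
This means that $(1-\delta)w$ is $k$-admissible, see \cite[Section 3]{BB}. We insert it in \eqref{dual}, and let $k\to0$ and then $\delta\to0$.
\end{proof}

\small
\begin{thebibliography}{99}

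\bibitem{Ano} D. V. Anosov, \emph{Geodesic flows on closed Riemannian manifolds of negative curvature}, Proc. Steklov Inst. Math. 90 (1967).

\bibitem{BB} P. Bernard and B. Buffoni, \emph{The Monge problem for supercritical Ma\~n\'e potentials on compact manifolds}, Adv. Math. 207 (2006); arXiv:math/0502136.

\bibitem{Cou} Y. Coud\`ene, \emph{On invariant distributions and mixing}, Ergodic Theory Dynam. Systems 27 (2007).

\bibitem{DP} M. Denker and W. Philipp, \emph{Approximation by Brownian motion for Gibbs measures and flows under a function}, Ergodic Theory Dynam. Systems 4 (1984).

\bibitem{DTW} I. Dumitriu, P. Tetali and P. Winkler, \emph{On playing golf with two balls}, SIAM J. Discrete Math. 16 (2003).

\bibitem{Fig} A. Figalli, \emph{The Monge problem on non-compact manifolds}, Rend. Semin. Mat. Univ. Padova 117 (2007).

\bibitem{HP} A. E. Holroyd and Y. Peres, \emph{Extra heads and invariant allocations}, Ann. Probab. 33 (2005).

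\bibitem{Kar} I. Karatzas, \emph{Gittins indices in the dynamic allocation problem for diffusion processes}, Ann. Probab. 12 (1984).

\bibitem{KS} I. Karatzas and S. E. Shreve, \emph{Brownian Motion and Stochastic Calculus}, second edition, Springer, 1991.

\bibitem{LMT} G. Last, P. M\"orters and H. Thorisson, \emph{Unbiased shifts of Brownian motion}, Ann. Probab. 42 (2014).

\bibitem{Lig} T. M. Liggett, \emph{Tagged particle distributions or how to choose a head at random}, in: In and Out of Equilibrium, Progr. Probab. 51, Birkh\"auser, 2002.

\bibitem{Liv} A. N. Liv\v{s}ic, \emph{Cohomology of dynamical systems}, Math. USSR Izv. 6 (1972).

\bibitem{Man} A. Mandelbaum, \emph{Continuous multi-armed bandits and multiparameter processes}, Ann. Probab. 15 (1987).

\bibitem{Mane} R. Ma\~n\'e, \emph{Lagrangian flows: the dynamics of globally minimizing orbits}, Bol. Soc. Brasil. Mat. 28 (1997).

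\bibitem{MT} I. Melbourne and A. T\"or\"ok, \emph{Convergence of moments for Axiom A and non-uniformly hyperbolic flows}, Ergodic Theory Dynam. Systems 32 (2012).

\bibitem{MR} P. M\"orters and I. Redl, \emph{Optimal embeddings by unbiased shifts of Brownian motion}, arXiv:1605.07529.

\bibitem{Pil} S. Yu. Pilyugin, \emph{Shadowing in Dynamical Systems}, Lecture Notes in Math. 1706, Springer, 1999.

\bibitem{Rat} M. Ratner, \emph{The central limit theorem for geodesic flows on $n$-dimensional manifolds of negative curvature}, Israel J. Math. 16 (1973).

\bibitem{SOGY} T. Shinbrot, E. Ott, C. Grebogi and J. A. Yorke, \emph{Using chaos to direct trajectories to targets}, Phys. Rev. Lett. 65 (1990).

\bibitem{Tho} H. Thorisson, \emph{Coupling, Stationarity, and Regeneration}, Springer, 2000.

\bibitem{Wol} G. Wolansky, \emph{Limit theorems for optimal mass transportation}, arXiv:0903.0145.

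\end{thebibliography}

\end{document}
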